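# Sharp invariance and discriminatory power of the diffeomorphism invariant dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** DID is a kernel dissimilarity $D_\lambda$ between signals, introduced by Cantelobre, Ciliberto, Guedj and Rudi. They proved that $D_\lambda(f,f\circ Q)=O(\lambda)$ when $Q$ is a sufficiently smooth diffeomorphism. We determine the worst case of $D_\lambda(f,f\circ Q)$ over $f$, up to constants and for every $\lambda\le1$. It is governed by how well $Q$ and its Jacobian determinant can be approximated in $L^1$ by Sobolev functions. This gives a necessary and sufficient condition for the rate $\lambda$, and exact rates for Hölder and piecewise affine warps. We also prove a converse: if two almost everywhere injective signals have dissimilarity $O(\lambda)$, then they differ by a Sobolev change of variables. No regularity of the signals is assumed.

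## 1 Introduction

Images and time series often keep their meaning when their domain is deformed. A useful dissimilarity should be small between a signal and its deformations, and should be that small only for such pairs.

Stability to deformations has been studied for scattering networks (Bruna and Mallat, 2013), for convolutional kernels (Bietti and Mairal, 2019), and recently for scale-space metrics (Leeb, 2026). Cantelobre et al. (2022) proposed DID, which also tolerates large deformations. Their main result (Theorem 3.2 of the arXiv version) concerns a Sobolev kernel of smoothness $m>d/2$, a smooth compactly supported mask $\mu$ and a $C^{m+1}$ diffeomorphism $Q$ of $\mathbb R^d$. It states that

$$D_\lambda(f,f\circ Q)\le\lambda\,C_\mu^2C_Q^2\qquad\text{for all measurable }f.\tag{1.1}$$

The constant $C_Q$ contains the factor $\|\nabla Q\|_{H^m}^d$ and a negative power of a distance from the mask to the boundary. They give no lower bound and no bound for rougher maps, and they leave open whether a small dissimilarity forces the existence of $Q$. We know of no later progress on these questions.

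On the analytic side, composition in Sobolev spaces is well studied (Bourdaud and Sickel, 2011; Inci et al., 2013). Those results concern maps which preserve the space, whereas we need to measure how far a map is from doing so. The natural tool is Peetre's $K$-functional, whose link with regularization is classical (Smale and Zhou, 2003).

**Contributions.** Let $J=|\det\nabla Q|$.

We replace (1.1) by matching upper and lower bounds (Theorem 3.1). For $m>d/2+1$ they hold for all bi-Lipschitz maps. If the mask is bounded below, the rate $\lambda$ then holds exactly when $Q\in H^m$ and $J\in H^m$. For $1<m\le d/2+1$ the upper bound assumes that $Q$ is Hölder of some order $r>m$. We show that an additional hypothesis is unavoidable in that range when $d\ge2$.

For every $m>d/2$, we identify the best constant in (1.1) (Theorem 3.2). We also obtain the sharp rates $\lambda^{s/m}$ for warps of Hölder order $1+s$ and $\lambda^{2/(2m+1)}$ for piecewise affine warps (Corollary 3.4).

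Finally, we answer the question of discriminatory power for signals that are injective outside a null set (Theorem 3.5). Without an assumption of this kind the answer is negative.

**Outline.** Section 2 fixes the setting. Section 3 states the results on invariance and discrimination. Section 4 draws a consequence for the empirical estimator. The main proofs are in the appendix.

## 2 The dissimilarity

### 2.1 Informal derivation of the bounds

DID asks whether each smoothly weighted histogram of $f$ is close to a smoothly weighted histogram of $g$. When $g=f\circ Q$, the weight $\mu h$ on $f$ is matched exactly by the weight $J\cdot(\mu h)\circ Q$ on $g$. Cantelobre et al. prove (1.1) by estimating the Sobolev norm of this weight. We add three observations.

**Worst-case signals.** A two-valued signal can test an error in the weight against any pattern of signs. The worst case therefore measures this error in $L^1$.

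**Affine weights.** Taking $\mu h=1$ and $\mu h=x_i$ produces $J$ and $JQ_i$. We show that these $d+1$ choices control all the others.

**Injective signals.** If $g$ is injective, the matching weight is unique. One can then read off $Q_i$ as the quotient of two matching weights, without knowing beforehand that $Q$ exists.

### 2.2 Definitions

Let $X\subset\mathbb R^d$ be bounded and open with Lipschitz boundary, and let $Y\subset\mathbb R^p$ be Borel. Signals are Borel maps with values in $Y$.

The kernel $k_X$ is a Sobolev kernel of real smoothness $m>d/2$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H=H^m(X)$, normed by the least norm of an extension to $\mathbb R^d$.

The kernel $k_Y$ is continuous, satisfies $k_Y(y,y)\le\kappa^2$, and has RKHS $\mathcal F$. We assume that some $v_0\in\mathcal F$ takes the values $\pm1$ at two points $y_\pm$. This holds for any strictly positive definite kernel on a set with at least two points.

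**Definition 2.1** (Cantelobre et al., 2022). For a mask $\mu$ and $\lambda>0$,

$$D_\lambda(f,g)=\sup_{\|h\|_{\mathcal H}\le1}\ \min_{q\in\mathcal H}\ \Delta_{f,g}(h,q)+\lambda\|q\|_{\mathcal H}^2,$$

$$\Delta_{f,g}(h,q)=\sup_{\|v\|_{\mathcal F}\le1}\Big|\int_Xv(g)\,q\,dx-\int_Xv(f)\,\mu h\,dx\Big|^2.$$

We write $q_\lambda[h]$ for the minimizer in $q$. Throughout, $\mu\in H^m(\mathbb R^d)$ and $\Omega=\{x\in X:\mu(x)\ne0\}$ is nonempty.

**Definition 2.2** (Deformations). An *$L$-deformation* is a map $Q:X\to\mathbb R^d$ with $|Q|\le L$ and

$$L^{-1}|x-x'|\le|Q(x)-Q(x')|\le L|x-x'|.$$

Its Jacobian $J=|\det\nabla Q|$ lies in $[L^{-d},L^d]$ almost everywhere. The mask is *compatible* with $Q$ if it vanishes on the symmetric difference of $X$ and $Q(X)$. In that case we set

$$W_\lambda(Q)=\sup_{f:\mathbb R^d\to Y}D_\lambda(f,f\circ Q),\qquad Th=J\cdot(\mu h)\circ Q\quad(h\in\mathcal H),$$

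where $\mu h$ is taken to be zero outside $X$.

The masks in (1.1) are supported in $X\cap Q(X)$, so they are compatible. If $Q(X)=X$, every mask is compatible. Since $D_\lambda$ sees $f$ only on $\Omega$, we also have $D_\lambda(f,g)\le W_\lambda(Q)$ whenever $g=f\circ Q$ on $Q^{-1}(\Omega)$.

**Definition 2.3** ($K$-functional). For open $U\subset X$, $u\in L^1(U)$ and $t>0$, let

$$K_t(u;U)=\inf_{b\in H^m(U)}\ \|u-b\|_{L^1(U)}+t\|b\|_{H^m(U)},\qquad K_t(u)=K_t(u;X).$$

For vector-valued maps we sum over components.

This is a seminorm in $u$, and $K_t(u;U)\le K_t(u)$. Moreover,

$$K_t(u;U)/t\ \uparrow\ \|u\|_{H^m(U)}\in[0,\infty]\qquad\text{as }t\downarrow0.\tag{2.1}$$

Indeed, $b=u$ gives one inequality. If the ratio stays bounded, near-minimizers converge to $u$ in $L^1$ and are bounded in $H^m$, so weak compactness gives the other.

For $r=k+\rho$ with $k\ge0$ an integer and $0<\rho\le1$, let $\mathcal C^r$ be the Hölder space $C^{k,\rho}(\mathbb R^d)$, or its restriction to $X$. In particular $\mathcal C^1$ consists of the bounded Lipschitz functions.

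## 3 Robustness to diffeomorphisms

The upper bound uses the following hypothesis, which is empty when $m>d/2+1$ or $m\le1$.

**(R)** If $1<m\le d/2+1$, then $\|Q\|_{\mathcal C^r}\le L$ for some $r>m$.

**Theorem 3.1.** *Let $Q$ be an $L$-deformation and $\mu$ a compatible mask. Let $0<\lambda\le1$ and $t=\sqrt\lambda$.*

*(a) Under (R),*

$$W_\lambda(Q)\le C\,\|\mu\|_{H^m(\mathbb R^d)}^2\,\big(K_t(Q)+K_t(J)\big)^2,$$

*where $C$ depends only on $X$, $L$, the kernels and, when it occurs, $r$.*

*(b) Let $U\subset X$ be open with Lipschitz boundary, and suppose $|\mu\circ Q|\ge\delta>0$ on $U$. Then, with or without (R),*

$$W_\lambda(Q)\ge c\,\big(K_t(Q;U)+K_t(J;U)\big)^2,$$

*where $c>0$ depends only on $X,U,L,\delta,\mu$ and the kernels.*

The proof, in Appendix C, starts from a less explicit statement. That statement is two-sided for every compatible mask and does not need (R).

**Theorem 3.2.** *For every $L$-deformation $Q$, compatible mask $\mu$ and $\lambda=t^2>0$,*

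$$\frac1{1+\|v_0\|_{\mathcal F}^2}\sup_{\|h\|_{\mathcal H}\le1}K_t(Th)^2\ \le\ W_\lambda(Q)\ \le\ \max(1,\kappa^2)\sup_{\|h\|_{\mathcal H}\le1}K_t(Th)^2.$$

*Moreover, $W_\lambda(Q)/\lambda$ increases to $\|T\|_{\mathcal H\to\mathcal H}^2\in[0,\infty]$ as $\lambda\downarrow0$.*

So the best constant in (1.1) is exactly $\|T\|^2$. By (2.1), Theorem 3.1(a) gives the explicit bound

$$D_\lambda(f,f\circ Q)\le C\lambda\,\|\mu\|_{H^m}^2\big(\|Q\|_{H^m(X)}+\|J\|_{H^m(X)}\big)^2.$$

This is finite whenever (1.1) applies with finite $C_Q$. It involves no distance to the boundary, and for volume-preserving maps it involves one derivative of $Q$ fewer. We do not track the dependence of $C$ on $L$.

In the other direction, (b) and (2.1) show that the rate $\lambda$ forces $Q$ and $J$ to be locally in $H^m$ wherever $\mu\circ Q\ne0$. Taking $U=X$ gives a full characterization.

**Corollary 3.3.** *Assume (R), $Q(X)=X$ and $\inf_X|\mu|>0$. Then, uniformly over such $L$-deformations and $0<\lambda\le1$,*

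$$W_\lambda(Q)\asymp\big(K_{\sqrt\lambda}(Q)+K_{\sqrt\lambda}(J)\big)^2.$$

*In particular, $W_\lambda(Q)=O(\lambda)$ if and only if $Q$ and $J$ belong to $H^m(X)$. The best constant is then comparable to $(\|Q\|_{H^m(X)}+\|J\|_{H^m(X)})^2$.*

The next result, proved in Appendix D, treats concrete warps that (1.1) does not cover. It does not assume (R).

**Corollary 3.4** (Rough warps). *Let $m>d/2$, let $Q$ be a deformation with a compatible mask, and let $\lambda\to0$.*

*(a) If $Q,J\in\mathcal C^s$ with $0<s<m$, in particular if $Q\in\mathcal C^{1+s}$, then $W_\lambda(Q)=O(\lambda^{s/m})$.*

*(b) For every mask and every non-integer $s\in(0,m)$, some $\mathcal C^{1+s}$ diffeomorphism of $X$ has $W_\lambda\asymp\lambda^{s/m}$. If $m$ is not an integer, some $\mathcal C^{1+m}$ diffeomorphism has $W_\lambda/\lambda\to\infty$.*

*(c) If $Q$ is piecewise affine with finitely many polyhedral pieces, then $W_\lambda(Q)=O(\lambda^{2/(2m+1)})$. This is the exact order if $J$ jumps across a face at a point of $X$ where $\mu\circ Q\ne0$.*

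For example, for time series with the Laplace kernel ($d=m=1$), a piecewise linear warp with a kink inside the mask has $W_\lambda\asymp\lambda^{2/3}$.

### 3.1 Discriminatory power of $D_\lambda$

In this subsection $k_Y$ is *universal*: the only finite signed Borel measure on $Y$ that annihilates $\mathcal F$ is zero. The Gaussian and Laplace kernels qualify, since their Fourier transforms are positive.

A signal is *essentially injective* if it is injective on a subset of $X$ of full measure. This is typical when $p>d$, as for colour images. Indeed, if $f:X\to\mathbb R^p$ is locally Hölder with exponent larger than $d/p$, then $x\mapsto f(x)+Ax$ is essentially injective for almost every matrix $A$ (Barański et al., 2020, Theorem 3.1).

**Theorem 3.5.** *Let $m>d/2$ and let $f,g:X\to Y$ be essentially injective. The following are equivalent.*

*(i) $D_\lambda(f,g)=O(\lambda)$ as $\lambda\to0$.*

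*(ii) There are open sets $U\subset X$ and $V\subset\Omega$, with $\Omega\setminus V$ null, and a locally bi-Lipschitz homeomorphism $Q:U\to V$ such that $g=f\circ Q$ almost everywhere on $U$ and $Th=\mathbf 1_U\,J\cdot(\mu h)\circ Q$ defines a bounded operator on $\mathcal H$.*

*In this case $Q,J\in H^m_{\rm loc}(U)$, and $Q$ is a $C^1$ diffeomorphism if $m>d/2+1$. Moreover,*

$$\lim_{\lambda\to0}\frac{D_\lambda(f,g)}\lambda=\|T\|^2,\qquad Q_i=\lim_{\lambda\to0}\frac{q_\lambda[x_i]}{q_\lambda[1]}\quad\text{pointwise on }U.$$

Thus $d+1$ of the ridge regressions inside DID recover the deformation. Comparing the signals in both directions gives a global statement.

**Corollary 3.6.** *Let $f,g$ be essentially injective and $\inf_X|\mu|>0$. If $D_\lambda(f,g)+D_\lambda(g,f)=O(\lambda)$, then $g=f\circ Q$ almost everywhere, for a bi-Lipschitz bijection $Q$ of $X$ such that $Q$, $Q^{-1}$ and their Jacobians belong to $H^m(X)$. If $m>d/2+1$ or $m\le1$, the reverse implication also holds.*

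Both results are proved in Appendix E.

**Example 3.7** (Injectivity cannot be dropped). Let $f,g$ take only the values $y_\pm$, each on a set of positive measure. The two functionals $q\mapsto\int_{\{g=y_\pm\}}q$ are linearly independent on $\mathcal H$. Hence each $h$ admits a $q$ with $\Delta_{f,g}(h,q)=0$ and $\|q\|_{\mathcal H}\le C\|h\|_{\mathcal H}$. So $D_\lambda=O(\lambda)$ in both directions, even if $f$ shows one disc and $g$ shows two separated discs.

## 4 Computing the dissimilarity

Define $F,G:\mathcal H\to\mathcal F$ by $\langle v,Fh\rangle=\int_Xv(f)\mu h$ and $\langle v,Gq\rangle=\int_Xv(g)q$. Then $\Delta_{f,g}(h,q)=\|Fh-Gq\|^2$. The estimator $\widehat D_\lambda$ of Cantelobre et al. replaces $F,G$ by operators $\widehat F,\widehat G$ built from $N$ independent uniform sample points and two Nyström projections. With $\lambda=N^{-1/4}$, they deduce from (1.1) that $\widehat D_\lambda(f,f\circ Q)=O(N^{-1/4})$. A relative error bound improves this.

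**Lemma 4.1.** *Let $\varepsilon=\max(\|\widehat F-F\|,\|\widehat G-G\|)$. Then $\widehat D_\lambda^{1/2}\le(1+\varepsilon/\sqrt\lambda)D_\lambda^{1/2}+\varepsilon$.*

*Proof.* For $\|h\|\le1$, take $q=q_\lambda[h]$, so that $\|q\|^2\le D_\lambda/\lambda$. In $\mathcal F\times\mathcal H$, the vector $(Fh-Gq,\sqrt\lambda q)$ has norm at most $D_\lambda^{1/2}$. Replacing $F,G$ by $\widehat F,\widehat G$ moves it by at most $\varepsilon(1+\|q\|)$. ∎

The sampled operators are averages of $N$ independent, unbiased terms of bounded Hilbert–Schmidt norm. If the Nyström projections move each feature vector by at most $N^{-1/2}$, it follows that $\mathbb E\varepsilon^2\le C/N$. Therefore

$$\mathbb E\,\widehat D_{1/N}(f,f\circ Q)\le C\big(W_{1/N}(Q)+1/N\big).$$

Under (R), this is $O(1/N)$ whenever $Q,J\in H^m(X)$.

# Appendix

Positive constants $c,C$ may change from line to line. We fix an integer $M>m$.

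## A Background

### A.1 Sobolev spaces

**Theorem A.1.** *Let $U$ be bounded and open with Lipschitz boundary.*

*(a) There is a linear extension operator $E$ from $U$ to $\mathbb R^d$ that is bounded simultaneously for $L^1$, $L^\infty$, $W^{1,\infty}$ and $W^{k,2}$, for all integers $k\ge0$. By interpolation it is bounded for $H^m$.*

*(b) $H^m(U)$ embeds in $C(\overline U)$, and $\|bb'\|_{H^m}\le C(\|b\|_\infty\|b'\|_{H^m}+\|b'\|_\infty\|b\|_{H^m})$.*

*(c) If $\Theta\in C^\infty(\mathbb R)$ and $\Theta(0)=0$, then $\|\Theta(b)\|_{H^m}\le C\|b\|_{H^m}$. Here $C$ also depends on $\Theta$ and on a bound for $\|b\|_\infty$.*

Part (a) is in Stein (1970, Chapter VI). The inequalities in (b) and (c) hold on $\mathbb R^d$ (Bahouri et al., 2011, Section 2.8) and transfer to $U$ through $E$.

### A.2 Dyadic decompositions

Let $\eta$ be a real Schwartz function with $\widehat\eta=1$ on $\{|\xi|\le1\}$ and $\widehat\eta=0$ on $\{|\xi|\ge2\}$. For $j\ge0$, let $S_j$ be convolution with $2^{jd}\eta(2^j\cdot)$. Put $S_{-1}=0$ and $P_j=S_j-S_{j-1}$. Then $P_j=S_{j+1}P_j$, and Plancherel's theorem gives

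$$\|u\|_{H^m}^2\asymp\sum_j4^{jm}\|P_ju\|_2^2,\qquad\|\partial^\alpha P_ju\|_2\le C2^{j|\alpha|}\|P_ju\|_2.$$

Let $\theta_j(x)=2^{jd}(1+2^j|x|)^{-d-2}$. By the decay of $\eta$, if $|i-j|\le1$ and $|x-x'|\le A2^{-j}$, then

$$|\partial^\alpha S_iu(x')|\le C_{A,\alpha}2^{j|\alpha|}(\theta_j*|u|)(x).\tag{A.1}$$

We also use the standard estimates

$$\|S_ju-u\|_\infty\le C2^{-j}\|u\|_{\mathcal C^1},\qquad\|\partial^\alpha S_ju\|_\infty\le C2^{j(|\alpha|-1)}\|u\|_{\mathcal C^1}\quad(|\alpha|\ge1),\tag{A.2}$$

$$\|\partial^\alpha P_ju\|_\infty\le C2^{j(|\alpha|-r)}\|u\|_{\mathcal C^r}.\tag{A.3}$$

For a function $\psi$ on $X$, write $[\psi]_j=\max_{|\alpha|\le M}2^{-j|\alpha|}\|\partial^\alpha\psi\|_{L^2(X)}$.

**Lemma A.2.** *(a) We have $\|\sum_j\psi_j\|_{H^m(X)}^2\le C\sum_j4^{jm}[\psi_j]_j^2$. When the right side is finite, the series converges in $H^m(X)$, hence uniformly.*

*(b) If $[\psi_j]_j\le2^{-js}$ with $0<s<m$, then $K_t(\sum_j\psi_j)\le Ct^{s/m}$ for $t\le1$.*

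*Proof.* The $L^2$ and $H^M$ bounds for $E$ give $\|P_kE\psi_j\|_2\le C\min(1,2^{(j-k)M})[\psi_j]_j$. Hence

$$2^{km}\Big\|P_k\sum_jE\psi_j\Big\|_2\le C\sum_j\min\big(2^{(k-j)m},2^{(j-k)(M-m)}\big)\,2^{jm}[\psi_j]_j.$$

Young's inequality for sequences proves (a).

For (b), take $b=\sum_{j\le n}\psi_j$. This bounds $K_t$ by $C(2^{-ns}+t2^{n(m-s)})$. Choose $n$ with $2^{-nm}\asymp t$. ∎

## B Proof of Theorem 3.2

**Step 1. Upper bounds.** Let $g=f\circ Q$. Compatibility and the change of variable formula give $\int_Xv(f)\mu h=\int_Xv(g)Th$. Hence

$$\Delta_{f,g}(h,q)=\sup_{\|v\|_{\mathcal F}\le1}\Big|\int_Xv(g)(Th-q)\Big|^2\le\kappa^2\|Th-q\|_1^2.\tag{B.1}$$

This proves the stated upper bound. If $T$ is bounded on $\mathcal H$, the choice $q=Th$ also gives $W_\lambda\le\lambda\|T\|^2$.

**Step 2. Two-valued signals.** For $\gamma\in L^\infty(X)$, set

$$\|\gamma\|_*^2=\sup_{\|q\|_{\mathcal H}\le1}\Big|\int_X\gamma q\Big|^2=\iint k_X(x,x')\gamma(x)\gamma(x')\,dx\,dx'.$$

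Let $\sigma:X\to\{\pm1\}$ be Borel, and let $g=y_\pm$ where $\sigma=\pm1$. Since $Q$ is bi-Lipschitz, $g=f\circ Q$ for some Borel $f$. Also $v_0(g)=\sigma$. Fix $\|h\|_{\mathcal H}\le1$. For every $q$, the equality in (B.1) gives

$$\Big|\int\sigma\,Th\Big|\le\|v_0\|\,\Delta_{f,g}(h,q)^{1/2}+\|\sigma\|_*\|q\|_{\mathcal H}.$$

Applying Cauchy–Schwarz and minimizing over $q$, we get

$$\Big|\int\sigma\,Th\Big|^2\le\big(\|v_0\|^2+\|\sigma\|_*^2/\lambda\big)\,W_\lambda.\tag{B.2}$$

**Step 3. Relaxing the signs.** Let $|\gamma|\le1$. Partition $X$ by a grid of mesh $1/n$, and choose a sign function $\sigma_n$ with the same integral as $\gamma$ on each cell. Then $\sigma_n\to\gamma$ weak-$*$ in $L^\infty(X)$.

Tensor products span a dense subspace of $L^1(X\times X)$, so $\sigma_n\otimes\sigma_n\to\gamma\otimes\gamma$ weak-$*$ as well. Thus $\|\sigma_n\|_*\to\|\gamma\|_*$, and (B.2) holds with $\gamma$ in place of $\sigma$.

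**Step 4. Duality.** Fix $\tau>0$. By Hahn–Banach, some linear functional on $L^1(X)$ is dominated by the seminorm $K_\tau$ and equals $K_\tau(Th)$ at $Th$. Since $K_\tau\le\|\cdot\|_1$, it is integration against a function $\gamma$ with $|\gamma|\le1$. Since $K_\tau(q)\le\tau\|q\|_{\mathcal H}$, we have $\|\gamma\|_*\le\tau$. Step 3 now gives

$$W_\lambda\ge\frac{\lambda\,K_\tau(Th)^2}{\lambda\|v_0\|^2+\tau^2}.$$

Taking $\tau=\sqrt\lambda$ proves the lower bound.

By Definition 2.1, $W_\lambda/\lambda$ increases as $\lambda$ decreases. Divide the last display by $\lambda$, let $\lambda\to0$, and then let $\tau\to0$. By (2.1), $\lim W_\lambda/\lambda\ge\|Th\|_{\mathcal H}^2$. Together with Step 1, this identifies the limit. ∎

## C Proof of Theorem 3.1

### C.1 Preliminary results on products and compositions

The difficulty is that a good approximant of $J$ in Definition 2.3 need not obey a uniform bound. Likewise, a good approximant of $Q$ need not be uniformly Lipschitz or injective. We therefore stop its dyadic expansion, at each point, at the first scale where it strays from its target. This is a Calderón–Zygmund argument, in the spirit of Lipschitz truncation (Acerbi and Fusco, 1984) and of the near-minimizers of Kruglyak (1997).

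**Lemma C.1** (Stopping scale). *Let $a\in\{0,1\}$ and let $e\in L^1(\mathbb R^d)$ be scalar or vector valued. There are smooth functions $1\ge\chi_0\ge\chi_1\ge\dots\ge0$ and a measurable map $\nu:\mathbb R^d\to\{0,1,\dots,\infty\}$ such that:*

1. *$|\partial^\alpha\chi_j|\le C_\alpha2^{j|\alpha|}$, and $\chi_j(x)=1$ for $j<\nu(x)$;*
2. *$\theta_j*|e|\le C2^{-aj}$ on $\operatorname{supp}\chi_j$;*
3. *$\int_{\{\nu<\infty\}}2^{-a\nu}\,dx\le C\|e\|_1$.*

*Proof.* **Step 1. The cutoffs.** Let $\nu(x)=\inf\{j\ge0:(\theta_j*|e|)(x)>2^{-aj}\}$ and $G_j=\{\nu>j\}$. By mollifying an indicator at scale $2^{-j}$, choose $\chi_j$ with values in $[0,1]$ and the stated derivative bounds, equal to $1$ within distance $2^{-j}$ of $G_j$ and supported within distance $2^{1-j}$ of $G_j$. If $G_j$ is empty, take $\chi_j=0$.

Since $G_{j+1}\subset G_j$, we have $\chi_j=1$ on $\operatorname{supp}\chi_{j+1}$. This gives monotonicity. Property 2 holds because a translation of length at most $2^{1-j}$ changes $\theta_j$ by a bounded factor.

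**Step 2. The covering.** With $r_l=2^{l-j}$, we have $\theta_j\le C\sum_{l\ge0}4^{-l}r_l^{-d}\mathbf 1_{B(0,r_l)}$. Fix a sufficiently small $c=c(d)$. If $\int_{B(x,r_l)}|e|\le c\,r_l^{d+a}$ for all $l$, then $(\theta_j*|e|)(x)\le2^{-aj}$.

So each $x$ with $\nu(x)<\infty$ has a radius $r_x\ge2^{-\nu(x)}$ with $\int_{B(x,r_x)}|e|>c\,r_x^{d+a}$. These radii are bounded because $e\in L^1$. Vitali's covering lemma selects disjoint balls $B_i$ from this family, of radii $\rho_i$, such that every $B(x,r_x)$ meets some $B_i$ with $\rho_i\ge r_x/2$. Then $x\in5B_i$ and $2^{-\nu(x)}\le2\rho_i$. Therefore

$$\int_{\{\nu<\infty\}}2^{-a\nu}\le\sum_i(2\rho_i)^a|5B_i|\le C\sum_i\int_{B_i}|e|\le C\|e\|_1.\qquad∎$$

Given functions $\phi_0,\phi_1,\dots$, put $\phi_{-1}=0$ and $\chi_{-1}=1$. Define the *stopped sums*

$$q_n=\sum_{j=0}^n\chi_j(\phi_j-\phi_{j-1})=\sum_{j=-1}^{n-1}(\chi_j-\chi_{j+1})\phi_j+\chi_n\phi_n.\tag{C.1}$$

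If $\nu(x)=\infty$, then $q_n(x)=\phi_n(x)$. If $\nu(x)\le n$, then $q_n(x)$ is a convex combination of values $\phi_j(x)$ with $j\ge\nu(x)-1$ and $\chi_j(x)>0$.

**Lemma C.2** (Products). *For $u,u'\in L^\infty(X)$ and $t>0$,*

$$K_t(uu')\le C\big(\|u\|_\infty K_t(u')+\|u'\|_\infty K_t(u)\big).$$

*If $A^{-1}\le u\le A$, then $K_t(1/u)\le C_AK_t(u)$.*

*Proof.* **Step 1. Bounded approximants.** We show that for each $b\in H^m(X)$ there is $q\in H^m(X)$ with

$$\|q\|_\infty\le C\|u\|_\infty,\qquad\|u-q\|_1\le C\|u-b\|_1,\qquad\|q\|_{H^m}\le C\|b\|_{H^m}.\tag{C.2}$$

By scaling, assume $\|u\|_\infty=1$. Apply Lemma C.1 with $a=0$ and $e=E(u-b)$, and take $\phi_j=S_jEb$ in (C.1). The Leibniz rule gives $[\chi_jP_jEb]_j\le C\|P_jEb\|_2$. By Lemma A.2, $q_n$ converges to some $q$ with $\|q\|_{H^m}\le C\|b\|_{H^m}$.

On $\operatorname{supp}\chi_j$ we have $|\phi_j|\le|S_jEu|+|S_je|\le C$, by (A.1) and property 2. Hence $|q|\le C$. Finally, $q=b$ where $\nu=\infty$, so property 3 gives

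$$\|u-q\|_1\le\|u-b\|_1+C|\{\nu<\infty\}|\le C\|u-b\|_1.$$

**Step 2. Conclusion.** Apply (C.2) to near-minimizers for $u$ and $u'$, obtaining $q$ and $q'$. Then

$$\|uu'-qq'\|_1\le\|u\|_\infty\|u'-q'\|_1+\|q'\|_\infty\|u-q\|_1,$$

and Theorem A.1(b) bounds $\|qq'\|_{H^m}$. This proves the first claim.

For the second, choose a smooth Lipschitz $\Theta$ with $\Theta(0)=0$ and $\Theta(z)=1/z$ on $[A^{-1},A]$. Approximate $1/u$ by $\Theta(q)$ and use Theorem A.1(c). ∎

**Lemma C.3** (Composition). *Let $Q$ be an $L$-deformation, $\|u\|_{H^m(\mathbb R^d)}\le1$ and $0<t\le1$.*

*(a) If $m>d/2+1$, then $K_t(u\circ Q)\le C(t+K_t(Q))$.*

*(b) If $m>1$ and $Q\in\mathcal C^r$ with $r\ge1$, $r\ne m$, then $K_t(u\circ Q)\le Ct^{\min(1,r/m)}$. Here $C$ also depends on $r$ and on a bound for $\|Q\|_{\mathcal C^r}$.*

*(c) If $m\le1$, then $K_t(u\circ Q)\le Ct$.*

*Proof.* Since $J\ge L^{-d}$, we have

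$$\|w\circ Q\|_{L^2(X)}\le C\|w\|_{L^2(\mathbb R^d)}.\tag{C.3}$$

By the chain rule, $u\mapsto E(u\circ Q)$ is therefore bounded on $L^2$ and on $H^1$. Interpolation proves (c). Assume from now on that $m>1$.

**Step 1. A telescoping estimate.** We adapt the telescoping argument of Meyer (1981). Let $R:\mathbb R^d\to\mathbb R^d$ be bounded and continuous. Put $R_j=S_jR$ and $\phi_j=(S_ju)\circ R_j$.

Say that a smooth map $Z$ is *$j$-regular at $x\in X$* if, for a fixed constant $C$,

$$|Z(x)-Q(x)|\le C2^{-j},\qquad|\partial^\alpha Z(x)|\le C2^{j(|\alpha|-1)}\quad(1\le|\alpha|\le M).$$

For such $Z$, smooth $w$ and $|\alpha|\le M$, the chain rule gives

$$2^{-j|\alpha|}|\partial^\alpha(w\circ Z)(x)|\le C\max_{|\beta|\le M}2^{-j|\beta|}|(\partial^\beta w)(Z(x))|.\tag{C.4}$$

We have $\phi_0=(P_0u)\circ R_0$, and for $j\ge1$,

$$\phi_j-\phi_{j-1}=(P_ju)\circ R_j+P_jR\cdot\int_0^1(S_{j-1}\nabla u)\circ\big((1-s)R_{j-1}+sR_j\big)\,ds.$$

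Suppose that $R_j$, and $R_{j-1}$ if $j\ge1$, are $j$-regular at $x$. Then so are their convex combinations. Apply (C.4) to $w=S_{j+1}P_ju$ and to $w=S_{j-1}\nabla u$, and use (A.1) to move the evaluation point to $Q(x)$. For $|\alpha|\le M$ we obtain

$$\begin{aligned}2^{-j|\alpha|}|\partial^\alpha(\phi_j-\phi_{j-1})(x)|\le{}&C(\theta_j*|P_ju|)(Q(x))\\&+C(\theta_j*|\nabla u|)(Q(x))\max_{|\beta|\le M}2^{-j|\beta|}|\partial^\beta P_jR(x)|.\end{aligned}\tag{C.5}$$

**Step 2. Proof of (a).** Here $\|u\|_{\mathcal C^1}\le C$ by the Sobolev embedding. Given $b\in H^m(X;\mathbb R^d)$, take $R=Eb$. Apply Lemma C.1 with $a=1$ and $e=E(Q-b)$.

We have $R_i=S_iEQ-S_ie$ and $\|EQ\|_{\mathcal C^1}\le C$. Use (A.2) for the first term, and (A.1) with property 2 for the second. This shows that $R_j$ and, for $j\ge1$, $R_{j-1}$ are $j$-regular on $X\cap\operatorname{supp}\chi_j$. Since $\theta_j*|\nabla u|\le C$, estimates (C.5) and (C.3) give

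$$[\chi_j(\phi_j-\phi_{j-1})]_j\le C\big(\|P_ju\|_2+\|P_jR\|_2\big).$$

By Lemma A.2, the stopped sums converge uniformly to some $q$ with $\|q\|_{H^m(X)}\le C(1+\|b\|_{H^m(X)})$.

On $X\cap\operatorname{supp}\chi_j$ we also have

$$|\phi_j-u\circ Q|\le\|S_ju-u\|_\infty+C|R_j-Q|\le C2^{-j}.$$

The final bound holds for $j=-1$ too, since $u$ is bounded. By the description after (C.1), $q=u\circ Q$ where $\nu=\infty$, and $|q-u\circ Q|\le C2^{-\nu}$ elsewhere. Property 3 gives $\|q-u\circ Q\|_1\le C\|Q-b\|_1$. Taking the infimum over $b$ proves (a).

**Step 3. Proof of (b).** Let $R$ be a $\mathcal C^r$ extension of $Q$ with comparable norm. By (A.2), estimate (C.5) holds on all of $X$. Bound the derivatives of $P_jR$ by (A.3), and use (C.3) with $\|\nabla u\|_2\le C$. This gives

$$[\phi_j-\phi_{j-1}]_j\le C\big(\|P_ju\|_2+2^{-jr}\big).$$

Also $\phi_j\to u\circ Q$ uniformly on $X$. If $r>m$, Lemma A.2(a) gives $\|u\circ Q\|_{H^m(X)}\le C$. If $r<m$, then $\|P_ju\|_2\le C2^{-jr}$ and Lemma A.2(b) applies. ∎

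### C.2 Proof of the two bounds

**Step 1. Upper bound.** Let $\|h\|_{\mathcal H}\le1$. Then $Th=J\cdot(\mu Eh)\circ Q$, and $\|\mu Eh\|_{H^m}\le C\|\mu\|_{H^m}$. Theorem 3.2 and Lemma C.2 give, without using (R),

$$W_\lambda(Q)^{1/2}\le C\|\mu\|_{H^m}\Big(K_t(J)+\sup_{\|u\|_{H^m(\mathbb R^d)}\le1}K_t(u\circ Q)\Big).\tag{C.6}$$

Under (R), Lemma C.3 bounds the supremum by $C(t+K_t(Q))$. Finally, $t\le1$ and $\|b\|_1\le C\|b\|_{H^m(X)}$ imply $K_t(J)\ge ct\|J\|_1\ge ct$. This absorbs the term $t$ and proves (a).

**Step 2. Lower bound.** Choose a smooth $\Theta$ with $\Theta(0)=0$ and $\Theta(z)=1/z$ for $|z|\ge\delta$. The functions $h_0=\Theta(\mu)$ and $h_i=x_ih_0$ have norm at most $C$ in $\mathcal H$. On $U$ we have $Th_0=J$ and $Th_i=JQ_i$. By Theorem 3.2,

$$K_t(J;U)+K_t(JQ_i;U)\le CW_\lambda(Q)^{1/2}.$$

Apply Lemma C.2 on $U$ to $Q_i=(JQ_i)\cdot(1/J)$. It gives $K_t(Q_i;U)\le C(K_t(JQ_i;U)+K_t(J;U))$, which proves (b). ∎

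## D Rough warps

### D.1 Proof of Corollary 3.4

The lower bounds use the following consequence of Definition 2.3. If $\gamma\in C_c^\infty(U)$, $|\gamma|\le1$ and $\|\gamma\|_{H^{-m}(\mathbb R^d)}\le t$, then

$$K_t(J;U)\ge\Big|\int\gamma J\Big|.\tag{D.1}$$

**Part (a).** By (A.3) and Lemma A.2(b), $K_t(J)\le Ct^{s/m}$. Lemma C.3(b) with $r=\max(1,s)$, or Lemma C.3(c) if $m\le1$, gives the same bound for $K_t(u\circ Q)$. Conclude by (C.6).

**Part (b).** Let $s\in(0,m]$ be a non-integer. Choose a ball $U$ with closure in $\Omega$, and $\zeta\in C_c^\infty(X)$ equal to $1$ on $U$. Set

$$Q(x)=x+\epsilon\,\zeta(x)\sum_{j\ge1}2^{-j(1+s)}\sin(2^jx_1)\,e_1.$$

The Weierstrass series belongs to $\mathcal C^{1+s}$. For small $\epsilon>0$, $Q$ is a diffeomorphism of $X$ and $|\mu\circ Q|$ is bounded below on $U$. On $U$ we have $J=1+\epsilon\sum_j2^{-js}\cos(2^jx_1)$.

Take a nonzero $\beta\in C_c^\infty(U)$ with $0\le\beta\le1$, and let $\gamma_j=\beta\cos(2^jx_1)$. The transform $\widehat\beta$ decays rapidly, and $|2^i-2^j|\ge2^{j-1}$ for $i\ne j$. Hence

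$$\|\gamma_j\|_{H^{-m}}\le C2^{-jm},\qquad\int\gamma_jJ=\frac\epsilon2\,2^{-js}\int\beta+O(2^{-jM}).$$

If $s<m$, choose the least $j$ with $C2^{-jm}\le t$. Then (D.1) gives $K_t(J;U)\ge ct^{s/m}$ for small $t$, and Theorem 3.1(b) applies.

If $s=m$, the functionals $b\mapsto2^{jm}\int\gamma_jb$ are uniformly bounded on $H^m(U)$ and tend to zero on smooth functions. By density they tend to zero on all of $H^m(U)$. They do not tend to zero at $J$, so $J\notin H^m(U)$. Theorem 3.1(b) and (2.1) give $W_\lambda/\lambda\to\infty$.

**Part (c).** On $X$, $J$ agrees with a finite linear combination $w$ of indicators of bounded polytopes. This $w$ is bounded and has bounded variation. So $\|P_jw\|_1\le C2^{-j}$ and $\|P_jw\|_\infty\le C$, whence $\|P_jw\|_2\le C2^{-j/2}$. Taking $b=S_nw$ with $2^{-n(m+1/2)}\asymp t$, we get

$$K_t(J)\le C\big(2^{-n}+t2^{n(m-1/2)}\big)\le Ct^{1/(m+1/2)}.$$

Lemma C.3(b) with $r=1$, or Lemma C.3(c), gives $K_t(u\circ Q)\le Ct^{\min(1,1/m)}\le Ct^{1/(m+1/2)}$. The upper bound follows from (C.6).

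For the lower bound, choose orthonormal coordinates $(x',x_d)$ and a small cube $U$ centred at the origin, on which $J=c_1+c_2\mathbf 1_{\{x_d>0\}}$ with $c_2\ne0$ and $|\mu\circ Q|$ is bounded below. Let $\beta(x')$ be a nonzero bump function on the cross-section with values in $[0,1]$, and take $\beta=1$ if $d=1$. Let $\Gamma\in C_c^\infty(-1,1)$ satisfy $|\Gamma^{(M)}|\le1$ and $\Gamma^{(M-1)}(0)\ne0$.

For small $\rho$, the function $\gamma=\beta(x')\Gamma^{(M)}(x_d/\rho)$ satisfies

$$\Big|\int\gamma J\Big|=c\rho,\qquad\|\gamma\|_{H^{-m}}^2\le C\int|\xi_d|^{-2m}|\widehat\gamma|^2\,d\xi=C\rho^{2m+1}.$$

The last integral is finite because $M>m$. Now (D.1) gives $K_t(J;U)\ge ct^{1/(m+1/2)}$, and Theorem 3.1(b) applies. ∎

### D.2 Hypothesis (R) cannot be removed

Let $d\ge2$ and $d/2<m\le d/2+1$. Suppose $0\in X$ and $\mu=1$ on $X$. Fix a ball $B_0$ centred at $0$, of radius at most $1$, with closure in $X$.

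The functional $h\mapsto\partial_1h(0)$ is unbounded on $H^m(\mathbb R^d)$. After a rotation, we therefore find smooth $h$ with $\|h\|_{H^m}\le1/2$ and $\nabla h(0)=Ae_1$, for arbitrarily large $A$. Cut off $h-h(0)-Ax_1$ at scale $\rho$ around the origin. By interpolation between integer orders, the result has $H^m$ norm $O(\rho^{2-m+d/2})$, which tends to $0$. Subtracting it, we may assume that $\|h\|_{H^m}\le1$ and $h=h(0)+Ax_1$ on a ball $B(0,\rho)\subset B_0$.

Let $Q_n$ rotate $(x_1,x_2)$ by the angle $n^{-1}\beta(|x|)\sin(n|x|)$, where $0\le\beta\le1$ is a nonzero bump function supported in $(0,\rho)$. For large $n$, these are $L$-deformations of $X$ onto itself with $J=1$ and $L$ independent of $A$.

The maps $Q_n-\mathrm{id}$ tend to zero uniformly, while their $H^1$ norms stay bounded below. Since $m>1$, their $H^m$ norms tend to infinity. Their two nonzero components are supported in $B_0$ and have equal $H^m(\mathbb R^d)$ norms by symmetry. As $Th-h=A(Q_n-\mathrm{id})_1$, for large $n$ we get

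$$\|T\|\ge cA\big(\|Q_n\|_{H^m(X)}+\|J\|_{H^m(X)}\big),$$

with $c$ independent of $A$. By Theorem 3.2 and (2.1), the bound of Theorem 3.1(a) cannot hold uniformly over all $L$-deformations.

## E Proofs of Theorem 3.5 and Corollary 3.6

Step 1 below is a form of the factorization lemma of Douglas (1966). Deducing the regularity of a map from its action on a Sobolev space goes back to Vodopyanov and Gol'dstein (1976). Degree arguments related to Step 4 appear in Dymond et al. (2018).

Write $g_\#q$ for the image of the measure $q\,dx$ under $g$. We use two classical facts.

- An injective Borel map between Borel subsets of Euclidean spaces is a Borel isomorphism onto a Borel set (Kechris, 1995, Section 15).
- Let $Q$ be Lipschitz near a closed ball $\overline B\subset\mathbb R^d$, with values in $\mathbb R^d$. For almost every $y\notin Q(\partial B)$, the map $Q$ has an invertible derivative at each preimage of $y$ in $B$, and $\deg(Q,B,y)$ is the sum of the signs of the determinants (Fonseca and Gangbo, 1995, Chapter 5).

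### E.1 Proof of Theorem 3.5

If (ii) holds, a change of variables gives $\Delta_{f,g}(h,Th)=0$, so $D_\lambda\le\lambda\|T\|^2$. Conversely, assume (i). Then $D_\lambda/\lambda$ increases to a finite limit $\Lambda$ as $\lambda\downarrow0$.

**Step 1. Construction of $T$.** Let $X_0\subset X$ be a Borel set of full measure on which $f$ and $g$ are injective. By the first fact above, $f_\#$ and $g_\#$ are injective on $L^1(X)$ and commute with taking absolute values.

By homogeneity,

$$\Delta_{f,g}(h,q_\lambda[h])+\lambda\|q_\lambda[h]\|^2\le\lambda\Lambda\|h\|^2.$$

So $q_\lambda[h]$ is bounded, and each weak cluster point $q$ as $\lambda\to0$ satisfies $\int v(g)q=\int v(f)\mu h$ for all $v\in\mathcal F$. Universality gives $g_\#q=f_\#(\mu h)$. This equation determines $q$, which we call $Th$.

Thus $T$ is linear, $\|T\|^2\le\Lambda$, and $q_\lambda[h]\to Th$ weakly, hence pointwise. Using $Th$ as a competitor in Definition 2.1 shows that $\Lambda=\|T\|^2$.

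**Step 2. Construction of $Q$.** Let $w=T1$ and $U=\{w\ne0\}$, an open set. We have

$$g_\#w=f_\#\mu,\qquad g_\#|w|=f_\#|\mu|.\tag{E.1}$$

These measures are carried by $f(X_0)$. So $Q_0=(f|_{X_0})^{-1}\circ g$ is defined and injective on a subset of $U$ of full measure.

Multiplying the first identity by $h\circ(f|_{X_0})^{-1}$ gives $g_\#(w\cdot h\circ Q_0)=f_\#(\mu h)$. Hence, almost everywhere, $Th=w\cdot h\circ Q_0$ on $U$ and $Th=0$ off $U$.

Define $Q_i=Tx_i/w$ on $U$. Then $Q$ is continuous, equals $Q_0$ almost everywhere, and takes values in $\overline X$. In particular $g=f\circ Q$ almost everywhere on $U$. By continuity, $Th=w\cdot h\circ Q$ everywhere on $U$. Evaluating (E.1) on $f(A\cap X_0)$ gives, for Borel $A\subset\mathbb R^d$,

$$\int_{Q^{-1}(A)}w=\int_{A\cap X}\mu,\qquad\int_{Q^{-1}(A)}|w|=\int_{A\cap X}|\mu|.\tag{E.2}$$

Consequently, for each compact $Z\subset U$,

$$|Z\cap Q^{-1}(A)|\le C_Z|A|.\tag{E.3}$$

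**Step 3. $Q$ is Lipschitz on every set where $|w|$ is bounded below.** Let $\omega(r)$ be the norm on $H^m(\mathbb R^d)$ of the functional $u\mapsto u(x)-u(x')$, where $|x-x'|=r$. Then

$$\omega(r)^2\asymp\int|e^{ir\xi_1}-1|^2(1+|\xi|^2)^{-m}\,d\xi.$$

Let $\ell=\operatorname{diam}X$. For $r\le\ell$, splitting the integral at $|\xi|=1/r$ gives

$$\omega(r)\asymp\begin{cases}r^{m-d/2},&m<d/2+1,\\ r\sqrt{\log(2\ell/r)},&m=d/2+1,\\ r,&m>d/2+1.\end{cases}$$

In each case there is $\epsilon>0$ such that $\omega(r')/\omega(r)\ge c(r'/r)^\epsilon$ for $0<r\le r'\le\ell$.

Let $x,x'$ lie in a set where $|w|$ is bounded below, and let $\|h\|_{H^m(\mathbb R^d)}\le1$. Since $Th$ and $w$ are bounded in $\mathcal H$,

$$|h(Q(x))-h(Q(x'))|=\Big|\frac{Th(x)}{w(x)}-\frac{Th(x')}{w(x')}\Big|\le C\omega(|x-x'|).$$

Taking the supremum over $h$ gives $\omega(|Q(x)-Q(x')|)\le C\omega(|x-x'|)$. Hence $|Q(x)-Q(x')|\le C|x-x'|$.

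**Step 4. $Q$ is open and injective.** Being locally Lipschitz, $Q$ maps null sets to null sets. It is injective off a null set, so almost every $y$ has at most one preimage.

Every fibre of $Q$ is locally finite. Indeed, suppose $n$ points of a compact subset of $U$ have the same image $y$. For small $r$, the balls of radius $r$ around them are disjoint, lie in a fixed compact subset of $U$, and are mapped into $B(y,Cr)$. Then (E.3) bounds $n$.

Each $x\in U$ is therefore the centre of arbitrarily small balls $B$ with $Q(x)\notin Q(\partial B)$. Let $B'$ be a ball around $Q(x)$ that misses $Q(\partial B)$. The degree $\deg(Q,B,\cdot)$ is constant on $B'$. By (E.3), $Q(B)\cap B'$ has positive measure. Almost every point of this set has exactly one preimage, so the degree is $\pm1$. Hence $B'\subset Q(B)$, and $Q$ is open.

If two points had the same image, disjoint neighbourhoods of them would have images overlapping in a nonempty open set. This contradicts the almost everywhere uniqueness of preimages. So $Q$ is a homeomorphism onto an open set $V\subset\overline X$. Since $X$ has Lipschitz boundary, $V\subset X$.

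**Step 5. $Q^{-1}$ is locally Lipschitz.** Let $y=Q(x)$ and $y'=Q(x')$ lie in a fixed closed ball in $V$, with $r=|y-y'|$ small. The preimage of the segment $[y,y']$ is a curve joining $x$ to $x'$. Its $r$-neighbourhood lies in a fixed compact subset of $U$ and is mapped into $B(y,Cr)$.

Slicing orthogonally to $x-x'$ shows that this neighbourhood has volume at least $c|x-x'|r^{d-1}$. By (E.3), its volume is at most $Cr^d$. Hence $|x-x'|\le Cr$.

**Step 6. Conclusion.** The change of variable formula and (E.2) give $w=J\cdot\mu\circ Q$ almost everywhere on $U$. Since $J$ is locally bounded and $w$ is continuous and nonzero, $\mu\circ Q$ does not vanish. So $V\subset\Omega$. Taking $A=X\setminus V$ in (E.2) shows that $\Omega\setminus V$ is null. This proves (ii).

Finally, take any $Q$ as in (ii). By uniqueness, its operator is the one from Step 1. The functions $T1$ and $T\mu$ do not vanish on $U$, and there

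$$Q_i=\frac{Tx_i}{T1},\qquad J=\frac{(T1)^2}{T\mu}.\tag{E.4}$$

Theorem A.1 gives $Q,J\in H^m_{\rm loc}(U)$, and Step 1 gives the two limits. If $m>d/2+1$, then $Q$ is $C^1$ with nonvanishing Jacobian, so it is a diffeomorphism. ∎

### E.2 Proof of Corollary 3.6

Let $(Q,w)$ and $(Q',w')$ be the objects constructed above for $(f,g)$ and $(g,f)$. Since $w'$ is bounded and $|\mu|$ is bounded below on $X$, (E.1) gives

$$g_\#|\mu|=f_\#|w'|\le Cf_\#|\mu|=Cg_\#|w|.$$

Essential injectivity of $g$ yields $|w|\ge c$ almost everywhere, hence everywhere by continuity. So $U=X$, and $Q$ is Lipschitz on $X$ by Step 3. The denominators in (E.4) are bounded away from zero, so $Q,J\in H^m(X)$. The same holds for $Q'$.

Both maps are locally bi-Lipschitz, so $g=f\circ Q=g\circ Q'\circ Q$ almost everywhere. Essential injectivity and continuity give $Q'\circ Q=\mathrm{id}$. Likewise $Q\circ Q'=\mathrm{id}$. This proves the first assertion.

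The reverse implication is Corollary 3.3, applied to $Q$ and to $Q^{-1}$. ∎
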